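# A Square-Root Law for Personalized Federated Learning with Omniscient Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ clients hold $m$ samples each, that only $k$ of them are correct, and that the others obey an adversary who has read every sample. We show that personalization lets the correct clients compete, on average, with the best model they could have shared had they known one another. This needs no bound on data heterogeneity, no convexity, no correct majority and no secret data. For a class of VC dimension $d$, once adversaries make up at least a constant fraction of the clients, the minimax regret is of order

$$\min\left\{1,\ \sqrt{\frac dm},\ \sqrt{\frac{d\,n/k^2+\log(n/k)}{m}}\right\}.$$

The upper bound holds for arbitrary local distributions and the lower bound for identical ones, so heterogeneity does not change the rate. Collaboration breaks down at $k\approx\sqrt n$ rather than at $k=n/2$. A server is essential for this: over pairwise channels alone, collaboration is already useless at $n=2k-1$. The same algorithm also makes clustering, shared layers and regularization robust.

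## 1 Introduction

In federated learning (FL), clients with small datasets cooperate to learn models that none could learn alone. Adversarial, or Byzantine, clients undermine this when the data is heterogeneous, because a lie looks like an unusual dataset. Any single shared model then has an error that does not vanish with more data (Karimireddy et al., 2022; Allouah et al., 2023).

**Personalization.** Allouah et al. (2024) proposed to limit this damage by giving each client its own model, trained on an interpolation with weight $\lambda$ between its local loss and the global one. They assume strongly convex losses, a correct majority and a bound $G$ on gradient dissimilarity. Their guarantee deteriorates with $\lambda^2G^2$, which suggests that heterogeneous clients should collaborate little. Two questions remain. How much of the benefit of collaboration do adversaries really destroy? And, as those authors ask, what happens in other personalization frameworks?

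**Robustness.** The guarantees we know of rest on one of two premises. The first is *similarity*: correct clients have close distributions, close gradients or a common realizable structure. The second is *secrecy*: the learner has validation data or future samples that the adversary has not seen. Heterogeneous data violates the first. The usual Byzantine adversary, which is omniscient, violates the second, since it can design a bad model that looks good on its victim's own sample. We remove both premises.

### 1.1 Problem Setting

Client $i\in[n]$ draws a dataset $Z_i$ of $m$ i.i.d. points from an arbitrary distribution $\mathcal D_i$, independently of the other clients. For a class $\mathcal H$ and a loss $\ell$, its risk and empirical loss are

$$R_i(h)=\mathbb E_{z\sim \mathcal D_i}\,\ell(h,z),\qquad L_i(h)=\frac1m\sum_{z\in Z_i}\ell(h,z).$$

An unknown set $\mathcal C$ of $k=n-f\ge1$ clients is correct. The other $f$ clients behave arbitrarily and know all distributions and datasets. Clients communicate with a trusted server.

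A protocol gives client $i$ a model drawn from a distribution $Q_i$, and we write $R_i(Q_i)=\mathbb E_{h\sim Q_i}R_i(h)$. The *regret* is

$$\operatorname{Reg}=\frac1k\sum_{i\in\mathcal C}R_i(Q_i)-\inf_{h\in\mathcal H}\frac1k\sum_{i\in\mathcal C}R_i(h).\tag{1}$$

The benchmark is full collaboration among the correct clients, with infinite data and no adversary.

This benchmark is out of reach without personalization. Let half of the clients label a single input with $0$ and the other half with $1$. The $f\le n/2$ adversaries may lie in either half, so any common model has worst-case regret at least $f/(2k)$, whatever $m$ is.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants.

### 1.2 Contributions

We give an algorithm whose regret contains no heterogeneity term, for every $f<n$ (Theorem 1). The server trains a sequence of shared models on *capped* losses. The caps are adjusted to limit the long-run influence of every client, and each client keeps its own mixture of the models. The same adjustment stops correct clients from concentrating on models overfitted to their samples.

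We prove a lower bound for all protocols (Theorem 2). It matches up to constants whenever $f\ge k/100$ or $d\ge k$. Otherwise, one term is determined only up to a factor $\sqrt{\log(n/f)}$. The resulting law is that $k$ correct clients hidden among $n$ are worth $k^2/n$ clients who trust one another.

We then show that the server cannot be replaced by pairwise communication (Theorem 3), and we extend the upper bound to general personalization frameworks (Theorem 4). Our results are statistical. The server's optimization step is not efficient in general.

### 1.3 Paper Outline

Section 2 explains the quantity $k^2/n$ through mean estimation. Section 3 presents the algorithm and the four theorems. Appendix A discusses related work, Appendix B recalls standard tools, and Appendix C contains the proofs.

## 2 Warm-up: Mean Estimation with Omniscient Adversaries

Let each correct client observe an independent $y_i\sim\mathcal N(\mu,\tau^2I_d)$, such as the average of its $m$ points, and output an estimate $\hat\mu_i$. The risk is $\mathbb E\,\frac1k\sum_{i\in\mathcal C}\|\hat\mu_i-\mu\|^2$. Local estimation has risk $d\tau^2$, and collaboration without adversaries has risk $d\tau^2/k$.

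**Proposition 1.** *If $d\ge k$, the minimax risk is of order $d\tau^2\min\{1,n/k^2\}$.*

**Interpretation.** With $k-1$ forged datasets, the adversary can build a convincing false world around any one victim. Since it must show all its forgeries to the same server, it can afford only about $n/k$ substantially different worlds. To deceive most correct clients, each world must therefore deceive about $k^2/n$ of them at once. Such a world has to agree with their pooled data.

The upper bound relies on homogeneity: two plausible sets of clients that overlap must have similar means. With arbitrary distributions, an overlap says nothing about the rest of either set, and a different algorithm is needed.

## 3 Classification with Omniscient Adversaries

We make one assumption, which does not involve the distributions.

**Assumption 1.** The loss takes values in $[0,1]$, and $\{\ell(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\geq 1$.

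For the 0–1 loss, this is the VC dimension of $\mathcal H$. As usual, we take suprema to be measurable and empirical minima to be attained.

### 3.1 Algorithm & Optimization Error

Each client $j$ reports a function $\tilde L_j:\mathcal H\to[0,1]$, for example by sending a dataset. A correct client reports $L_j$.

**Algorithm 1: Collaboration through capped losses**

*Input:* a collaboration level $\eta\in(0,4]$ and a number of rounds $T\ge16/\eta$. Set $\gamma=\sqrt{\eta/T}$, and set the cap $c_j^1=0$ for every $j\in[n]$.

For $t=1,\dots,T$:

1. Train a shared model $h^t\in\arg\min_{h\in\mathcal H}\sum_{j=1}^n\min\{\tilde L_j(h),\,c_j^t\}$.
2. Compute the gain $g_j^t=(c_j^t-\tilde L_j(h^t))_+$ of each client.
3. Set the weight $w_j^t=0$ if $g_j^t=0$, and $w_j^t=\max\{1,\,g_j^t/\eta\}$ otherwise.
4. Update the caps: $c_j^{t+1}=c_j^t+\gamma(1-w_j^t)$.

*Output:* the distribution $Q_i$ gives probability $w_i^t/T$ to $h^t$, and any remaining probability to $h^1$.

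A client that is poorly served sees its cap rise, which gives it more influence on later models. A client that gains a lot sees its cap fall. We write $\langle x\rangle=\frac1T\sum_{t=1}^T x^t$ for averages over rounds, and $\varepsilon_T=1/\sqrt{\eta T}$.

**Lemma 1.** *Whatever the reports, $1-2\varepsilon_T\le\langle w_j\rangle\le1$ for every $j\in[n]$. Moreover, for all $S\subseteq\mathcal C$ and $h\in\mathcal H$,*

$$\sum_{i\in S}\Big\langle w_i^tL_i(h^t)+\eta\,w_i^t(w_i^t-1)\Big\rangle\ \le\ \sum_{i\in S}L_i(h)+\eta\,(n-|S|)+4\varepsilon_T|S|.$$

Each client outside $S$ thus costs the coalition $S$ at most $\eta$. The term $\eta w(w-1)$ on the left is essential. It is a $\chi^2$-type penalty, large when a client relies on a few of the shared models, and it will pay for that client's overfitting.

### 3.2 Generalization Gap & Effect of Collaboration

Let $\xi_i(h)=R_i(h)-L_i(h)$, defined for all $n$ clients from their original datasets. For $\theta\ge0$, let

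$$U=\sup_h\Big|\sum_{i=1}^n\xi_i(h)\Big|,\qquad V(\theta)=\sup_h\sum_{i=1}^n\big(|\xi_i(h)|-\theta\big)_+^2 .$$

**Lemma 2.** *Let Assumption 1 hold. There is an absolute constant $C_0$ such that, for any $x>0$, with probability at least $1-2e^{-x}$,*

$$U\le\sqrt{\frac{2n(C_0d+x)}m}\qquad\text{and}\qquad V(\theta)\le\frac8m\Big(C_0d+x+10\,n\,e^{-m\theta^2/8}\Big)\quad\text{for all }\theta\ge0.$$

A model can overfit one client by a squared amount of order $d/m$. Lemma 2 says that, beyond ordinary fluctuations, this is also its total budget across all clients.

To state the main result, define $\omega=0$ if $f=0$, and otherwise

$$\omega=\begin{cases}\frac fk\sqrt{\log(n/f)}&\text{if }f\le k,\\[2pt] \sqrt{\log(n/k)}&\text{if }f>k.\end{cases}$$

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and set $d_\delta=d+\log(2/\delta)$. For all distributions $\mathcal D_1,\dots,\mathcal D_n$ and all $f<n$, Algorithm 1 has the following guarantees. Each holds with probability at least $1-\delta$, even if the adversary chooses $\mathcal C$ after seeing the data.*

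*(a) For an explicit $\eta$ depending only on $(n,f,m,d_\delta)$,*

$$\operatorname{Reg}\ \lesssim\ \sqrt{\frac{d_\delta\,n}{k^2m}}+\frac{\omega}{\sqrt m}+\varepsilon_T.$$

*The same bound holds in expectation, with $d$ in place of $d_\delta$.*

*(b) For $\eta=\min\{4,\sqrt{d_\delta/(nm)}\}$, which does not depend on $f$, every $h\in\mathcal H$ satisfies*

$$\sum_{i\in\mathcal C}\Big(R_i(Q_i)-R_i(h)-6\sqrt{\tfrac{\log n}{m}}-6\varepsilon_T\Big)_+\ \lesssim\ \sqrt{\frac{d_\delta\,n}{m}}.$$

**Interpretation.** Suppose that 99% of the clients are adversarial and that $k\ge d$. Then the regret is $O(1/\sqrt m)$, so a number of samples per client independent of $d$ suffices.

Part (b) shows that the average does not hide large losses behind other clients' gains. Up to the two small terms, only $O(\sqrt{d_\delta n/m}\,/\Delta)$ correct clients do $\Delta$ worse than they would with any given $h$.

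When $f>k$, taking $T=\lceil16(n/k)m^{3/2}\rceil$ makes $\varepsilon_T$ negligible in (a). The number of shared models then depends on neither $d$ nor the size of the system, given the fraction of correct clients.

**Comparison with interpolation.** Allouah et al. (2024) compare each client with its own optimum $R_i^*=\inf_hR_i(h)$. Let $R_{\mathcal C}$ be the average risk of the correct clients, and let $\Phi_i=\sup_h|R_i(h)-R_{\mathcal C}(h)|$ be their discrepancy measure. Since $\inf_hR_{\mathcal C}(h)\le R_i^*+\Phi_i$,

$$\frac1k\sum_{i\in\mathcal C}\big(R_i(Q_i)-R_i^*\big)\le\operatorname{Reg}+\frac1k\sum_{i\in\mathcal C}\Phi_i.$$

On average over clients, no term in $G$ is therefore needed. The discrepancy term also disappears if the correct clients share an optimal model, however different their inputs are. Their guarantee does apply to each individual client, while ours does not. Section 3.3 explains why it cannot when $f\geq k-1$.

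### 3.3 Tightness & Role of the Server

Let $\omega_-=\min\{1,f/k\}\sqrt{\log(2n/k)}$.

**Theorem 2.** *Consider the 0–1 loss and any class of VC dimension $d\ge1$. For every protocol, even one with outputs outside $\mathcal H$, there are a set $\mathcal C$, a distribution common to all correct clients, and an attack such that*

$$\mathbb E\operatorname{Reg}\ \gtrsim\ \min\left\{1,\ \sqrt{\frac dm},\ \sqrt{\frac{d\,n}{k^2m}}+\frac{\omega_-}{\sqrt m}\right\}.$$

Local training has expected regret $O(\sqrt{d/m})$, and the regret never exceeds $1$. If $f\ge k/100$, then $\omega\asymp\omega_-\asymp\sqrt{\log(n/k)}$. If $f<k/100$ and $d\ge k$, these three quantities are all dominated by $\sqrt{dn/k^2}$. This gives the rate announced in the abstract.

**Corollary 1.** *For the 0–1 loss, if $f\ge k/100$ or $d\ge k$, the minimax expected regret is of order*

$$\min\left\{1,\ \sqrt{\frac dm},\ \sqrt{\frac{d\,n/k^2+\log(n/k)}m}\right\},$$

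*whether the correct clients' distributions are arbitrary or identical.*

Next, call a protocol *pairwise* if it runs for a fixed number of synchronous rounds over authenticated point-to-point channels, with no server and no signatures. An adversary may then tell different things to different clients. This covers any method in which each client runs its own robust training procedure, such as Algorithm 1 of Allouah et al. (2024), whatever the aggregation rule.

**Theorem 3.** *In the setting of Theorem 2, let $f\ge k-1$. Every pairwise protocol has an instance, with a distribution common to all correct clients, on which $\mathbb E\operatorname{Reg}\ge\frac1{32}\min\{1,\sqrt{d/m}\}$.*

At $f=k-1$, a server gives regret $O(\sqrt{(d/k+1)/m})$, while pairwise protocols do no better than local training. The proof also shows that, for $f\ge k-1$, even a server cannot guarantee a better rate than local training to one designated client.

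### 3.4 Other Personalization Frameworks

A *framework* is a set $\mathcal F$ of tuples $h=(h_1,\dots,h_n)$, where $h_i$ is the model of client $i$. Writing $L_i(h)=L_i(h_i)$ and $R_i(h)=R_i(h_i)$, both (1) and Algorithm 1 make sense with $\mathcal F$ in place of $\mathcal H$.

**Definition 1.** A framework has *shared complexity* $D$ and *personal complexity* $p$ if, for every $s$ and every unit vector $a\in\mathbb R^n$ with at most $s$ nonzero entries,

$$\mathbb E\sup_{h\in\mathcal F}\Big|\sum_ia_i\,\xi_i(h)\Big|\le\sqrt{\frac{D+ps}m}.$$

This is an ordinary uniform convergence condition. It makes no reference to adversaries.

**Theorem 4.** *Let the loss take values in $[0,1]$, and let $\mathcal F$ satisfy Definition 1. For every $f<n$ and an explicit $\eta$, Algorithm 1 run on $\mathcal F$ satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}\ \lesssim\ \sqrt{\frac{\big(D+\log(2/\delta)\big)\,n/k^2+p+\log(2n/k)}{m}}+\varepsilon_T.$$

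Appendix C.7 verifies the following values, up to absolute constants.

| Framework | $D$ | $p$ |
|---|---|---|
| Clustering: at most $K$ distinct models from $\mathcal H$ | $Kd$ | $\log K$ |
| Shared layers: $d_0$ shared and $d_1$ personal parameters in unit balls, loss $\Lambda$-Lipschitz in each block | $d_0\log(2+\Lambda)$ | $d_1\log(2+\Lambda)$ |
| Regularization: linear predictors $u+v_i$ with $\lVert u\rVert\le B_0$ and $\lVert v_i\rVert\le B_1$, inputs in the unit ball, loss 1-Lipschitz in the prediction | $B_0^2$ | $B_1^2$ |

In each case, the shared complexity is divided by $k^2/n$ instead of $k$, and the personal complexity increases by $\log(2n/k)$.

## 4 Conclusion & Future Work

Personalization and a server are enough to compete with adversary-free collaboration, under arbitrary heterogeneity and against an omniscient majority. The price is that $k$ correct clients count as $k^2/n$.

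Two questions remain open. Step 1 of Algorithm 1 is nonconvex even for convex losses, and we do not know for which large classes the rate can be attained in polynomial time. Also, when $f$ and $d$ are both much smaller than $k$, we have not determined whether the factor $\sqrt{\log(n/f)}$ in $\omega$ is necessary.

## Appendix A. Related Work

**Robustness through similarity.** Qiao and Valiant (2018), Konstantinov et al. (2020) and Jain and Orlitsky (2020) learn from untrusted batches when the correct ones form a majority and have identical or close distributions. Given enough batches, Jain and Orlitsky obtain excess risk $O(\frac fn\sqrt{\log(n/f)/m})$ for VC classes. Theorem 1 attains the same term for the regret, under arbitrary distributions. Tian et al. (2026) prove nearly minimax bounds, which depend on heterogeneity, under local strong convexity and a correct majority. Toso et al. (2026) remove the heterogeneity bias for a realizable shared representation, given a good initialization and a small fraction of adversaries.

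**Robustness through secrecy.** The closest benchmark to ours is that of Christiano (2016). In online prediction with finitely many experts, he competes with the honest users' best expert, with no similarity assumption and no honest majority. Converting this to a risk bound requires each sample to be independent of the adversary's earlier messages, which omniscience rules out. Theorem 2 shows that an omniscient adversary forces an extra factor $n/k$ on the complexity of the class.

Qiao (2018) gives every truthful user a guarantee in the realizable case, using fresh samples. Charikar et al. (2017) tolerate an adversarial majority through lists or verified data. Liu et al. (2023) use a clean dataset hidden from the adversary. Their upper bound for homogeneous mean estimation already contains a term of order $d\tau^2n/k^2$.

**Techniques.** The upper bound in Proposition 1 uses the standard overlap argument for list decoding (Steinhardt et al., 2018), and Lemma 2 is a resilience-type estimate. Our caps resemble the dual variables of facility location (Jain and Vazirani, 2001), and their update resembles budget pacing (Balseiro and Gur, 2019). Guarantees for every coalition appear in work on stable lotteries (Cheng et al., 2019) and core-stable FL (Chaudhury et al., 2022). Step 3 in the proof of Theorem 2 adapts the two-point bound of Qiao and Valiant (2018). Theorem 3 is a statistical version of the covering argument of Fischer et al. (1986).

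## Appendix B. Definitions and Standard Tools

**Covering numbers** (Haussler, 1995). A class of $[0,1]$-valued functions with pseudo-dimension $d$ has $L_1(P)$ covering number at most $e(d+1)(2e/\epsilon)^d$ at scale $\epsilon\in(0,1]$, for every probability measure $P$. The logarithm of its $L_2(P)$ covering number is therefore $\lesssim d\log(2/\epsilon)$.

**Bounded differences** (McDiarmid, 1989). If changing the $j$-th of several independent variables changes $X$ by at most $b_j$, then $\mathbb P(X>\mathbb EX+t)\le\exp(-2t^2/\sum_jb_j^2)$.

**Gaussian matrices** (Davidson and Szarek, 2001). A $k\times d$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

We also use symmetrization, contraction and Dudley's entropy bound (Ledoux and Talagrand, 1991), mostly in the following form.

**Lemma 3.** *Let $a$ be a unit vector supported on $I\subseteq[n]$, and let $N\ge1$. Suppose that the $[0,1]$-valued functions $(i,z)\mapsto\ell(h_i,z)$, for $h\in\mathcal F$ and restricted to $i\in I$, have $L_2(P)$ log-covering number at most $N\log(2/\epsilon)$, for every finitely supported $P$ and every $\epsilon\in(0,1]$. Then $\mathbb E\sup_h|\sum_ia_i\xi_i(h)|\lesssim\sqrt{N/m}$.*

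*Proof.* By symmetrization, it suffices to bound the supremum of $|\sum_i\sum_{z\in Z_i}\pm a_i\ell(h_i,z)/m|$ with independent random signs. Given the data, this process is sub-Gaussian for the norm $m^{-1/2}\|\cdot\|_{L_2(P)}$, where $P$ puts mass $a_i^2/m$ on each pair $(i,z)$. This $P$ is a probability measure, so Dudley's bound gives a constant times $m^{-1/2}\int_0^1\sqrt{N\log(2/\epsilon)}\,d\epsilon$. ∎

In particular, under Assumption 1, the framework of constant tuples $(h,\dots,h)$ satisfies Definition 1 with $D=C_0d$ and $p=0$.

## Appendix C. Proofs

### C.1 Proof of Proposition 1

**Overlapping worlds.** We first describe a device that is also used for Theorem 2. Build several random *worlds*, each with a parameter and $k$ datasets. Worlds may share datasets, and there are at most $n$ datasets in total. We require that, given its own parameter, each world's datasets be i.i.d. from the corresponding law.

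Pad the collection to $n$ datasets, assign them to clients by a uniformly random permutation, and let every client run the protocol faithfully. From the viewpoint of any one world, this is a valid attack. The set of clients holding its datasets is independent of its parameter and data, and an omniscient adversary can sample all other datasets from their conditional law. The worst-case risk is thus at least the average risk over worlds.

For $n\ge2k$, let $q=\min\{k,\lfloor n/k\rfloor-1\}$ and $v=\lfloor k/q\rfloor$. Then

$$(q+1)k\le n,\qquad k/2\le qv\le k,\qquad q\ge\min\{k,\,n/(3k)\}.\tag{2}$$

**Lower bound.** If $n<2k$, the classical bound $d\tau^2/k$ suffices. Otherwise, draw $\mu_0,\dots,\mu_q$ i.i.d. from $\mathcal N(0,\frac{\tau^2}vI_d)$. Each pair of worlds $\{a,b\}$ shares the $v$ vectors

$$\mu_a+\mu_b+\tau(\zeta_l-\bar\zeta),\qquad l=1,\dots,v,$$

where the $\zeta_l$ are fresh standard Gaussian vectors with average $\bar\zeta$. Given $\mu_a$, these vectors are i.i.d. $\mathcal N(\mu_a,\tau^2I_d)$, and they are independent across $b$. Complete each world with $k-qv$ fresh vectors.

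Any output $\hat\mu$ satisfies $\|\hat\mu-\mu_a\|^2+\|\hat\mu-\mu_b\|^2\ge\frac12\|\mu_a-\mu_b\|^2$, and the right side has expectation $d\tau^2/v$. The average risk over worlds is therefore at least

$$\frac{1}{(q+1)k}\binom{q+1}2v\cdot\frac{d\tau^2}v=\frac{q\,d\tau^2}{2k}\ge\frac{d\tau^2}6\min\Big\{1,\frac n{k^2}\Big\}.$$

**Upper bound.** If $n>k^2$, use local estimation. Otherwise, let $B=3\tau\sqrt d$, and write $\bar y_A$ for the average report over a set $A$. Call a $k$-set $A$ *regular* if the matrix $(y_j-\bar y_A)_{j\in A}$ has operator norm at most $B$. Then $\|\bar y_I-\bar y_A\|\le B/\sqrt{|I|}$ for all nonempty $I\subseteq A$.

The server takes a maximal family of regular sets with pairwise intersections smaller than $k^2/(4n)$. The family has fewer than $2n/k$ members, because $J=\lceil2n/k\rceil$ members would cover at least $Jk-\binom J2\frac{k^2}{4n}>n$ clients. Client $i$ outputs the center $\bar y_A$ of a member that is nearest to $y_i$. If no center is within $5B$, it outputs $y_i$.

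With probability at least $1-e^{-d/2}$, the matrix $(y_i-\mu)_{i\in\mathcal C}$ has norm at most $B$. On this event, $\mathcal C$ is regular, and $\|\bar y_I-\mu\|\le B/\sqrt{|I|}$ for all nonempty $I\subseteq\mathcal C$. By maximality, some member $A^*$ meets $\mathcal C$ in at least $k^2/(4n)$ clients. Hence $\|\bar y_{A^*}-\mu\|\le4B\sqrt n/k\le4B$, and every correct client outputs a center.

Let $I$ be the set of correct clients that choose a center $\nu$. Summing $\|y_i-\nu\|^2\le\|y_i-\bar y_{A^*}\|^2$ over $I$ gives $\|\bar y_I-\nu\|\le\|\bar y_I-\bar y_{A^*}\|$. Therefore

$$\|\nu-\mu\|\le2B/\sqrt{|I|}+4B\sqrt n/k.$$

Summing over the fewer than $2n/k$ centers, the average squared error is at most $48B^2n/k^2$.

Outside the event, each error is at most $5B+\|y_i-\mu\|$. By Cauchy–Schwarz, this contributes $\lesssim d\tau^2e^{-d/4}\lesssim d\tau^2/k$. ∎

### C.2 Proof of Lemma 1

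**The caps.** Fix a client and drop its index. We have $\gamma\le\eta/4\le1$. The cap rises only when $w^t=0$, which requires $c^t\le1$. It falls only when $w^t=g^t/\eta>1$, and then by less than $\gamma g^t/\eta\le g^t\le c^t$. Hence $c^t\in[0,2]$ and $w^t\le4/\eta$ for all $t$.

Summing the updates gives $\langle1-w\rangle=c^{T+1}/(\gamma T)\in[0,2\varepsilon_T]$, which is the first claim. Next,

$$(c^{t+1})^2-(c^t)^2=2\gamma(1-w^t)c^t+\gamma^2(1-w^t)^2.$$

Summing over $t$, and using $c^1=0$ and $\langle w^2\rangle\le4/\eta$, we obtain

$$\langle(w-1)c\rangle\le\frac\gamma2\big\langle(1-w)^2\big\rangle\le\frac\gamma2\Big(1+\frac4\eta\Big)\le\frac{4\gamma}\eta=4\varepsilon_T.\tag{3}$$

**One round.** Since $\min\{L,c\}=c-(c-L)_+$, the model $h^t$ maximizes the total gain. Also $g_j^t\le\eta w_j^t$ for every $j$. Thus, for $S\subseteq\mathcal C$ and any $h$,

$$\sum_{i\in S}\big(c_i^t-L_i(h)\big)\le\sum_{j=1}^n\big(c_j^t-\tilde L_j(h)\big)_+\le\sum_{j=1}^ng_j^t\le\sum_{i\in S}g_i^t+\eta\sum_{j\notin S}w_j^t.\tag{4}$$

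For a correct client, checking the cases $w=0$, $w=1$ and $w=g/\eta$ shows that

$$w_i^tL_i(h^t)=w_i^t(c_i^t-g_i^t),\qquad \eta w_i^t(w_i^t-1)=(w_i^t-1)g_i^t.$$

These two quantities add up to $(c_i^t-g_i^t)+(w_i^t-1)c_i^t$. By (4), their sum over $S$ is at most

$$\sum_{i\in S}L_i(h)+\eta\sum_{j\notin S}w_j^t+\sum_{i\in S}(w_i^t-1)c_i^t.$$

Average over $t$, and apply $\langle w_j\rangle\le1$ and (3). ∎

### C.3 Proof of Lemma 2

We prove a more general statement. Under Definition 1, with probability at least $1-e^{-x}$,

$$V(\theta)\le\frac8m\Big(D+x+10\,n\,e^{\,p-m\theta^2/8}\Big)\quad\text{for all }\theta\ge0.\tag{5}$$

For a unit vector $a$ with at most $s$ nonzero entries, let $X_a=\sup_h|\sum_ia_i\xi_i(h)|$. One sample of client $i$ changes $X_a$ by at most $|a_i|/m$. By bounded differences, for every $u>0$,

$$\mathbb P\Big(X_a>\sqrt{(D+ps)/m}+\sqrt{u/(2m)}\Big)\le e^{-u}.\tag{6}$$

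For each $I\subseteq[n]$ of size $s\ge1$, take a $\frac12$-net of the unit sphere of $\mathbb R^I$ with at most $5^s$ points. Apply (6) to each point with $u=x+s\log(10en/s)$. The total failure probability is at most

$$e^{-x}\sum_{s\ge1}\binom ns5^s\Big(\frac s{10en}\Big)^s\le e^{-x}\sum_{s\ge1}2^{-s}\le e^{-x}.$$

The norm of a vector is at most twice its largest inner product with a point of the net. So, outside the failure event, all $I$ and $h$ satisfy

$$\sum_{i\in I}\xi_i(h)^2\le\frac8m\Big(D+x+ps+s\log\frac{10en}s\Big).$$

Given $h$ and $\theta$, take $I=\{i:|\xi_i(h)|>\theta\}$, which we may assume to be nonempty. On $I$ we have $(|\xi_i|-\theta)^2\le\xi_i^2-\theta^2$. With $A=10ne^{p-m\theta^2/8}$, this gives

$$\sum_{i=1}^n\big(|\xi_i(h)|-\theta\big)_+^2\le\frac8m\Big(D+x+s\log\frac{eA}s\Big).$$

Since $s\log(eA/s)\le A$ for all $s>0$, (5) follows.

For Lemma 2, set $D=C_0d$ and $p=0$. The bound on $U$ is (6) with $a=(1,\dots,1)/\sqrt n$ and $u=x$. ∎

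### C.4 Proofs of Theorems 1 and 4

The probability left over in $Q_i$ is at most $2\varepsilon_T$, so $R_i(Q_i)\le\langle w_i^tR_i(h^t)\rangle+2\varepsilon_T$. Define

$$\psi_i^t=w_i^t\,\xi_i(h^t)-\eta\,w_i^t(w_i^t-1).$$

Lemma 1 then gives, for all $S\subseteq\mathcal C$ and all $h$,

$$\sum_{i\in S}\big(R_i(Q_i)-R_i(h)\big)\le\eta(n-|S|)+\sum_{i\in S}\big(\langle\psi_i\rangle-\xi_i(h)\big)+6\varepsilon_T|S|.\tag{7}$$

We bound the right side in two ways, both deterministic.

**A bound for any number of adversaries.** For $w\ge0$, $\theta\ge0$ and real $\xi$,

$$w\xi-\eta w(w-1)=(\theta+\eta)w+w(\xi-\theta)-\eta w^2\le(\theta+\eta)w+\frac{(|\xi|-\theta)_+^2}{4\eta}.$$

Apply this to each $\psi_i^t$, and apply it with $w=1$ to $-\xi_i(h)$. Since $\langle w_i\rangle\le1$, (7) yields

$$\sum_{i\in S}\big(R_i(Q_i)-R_i(h)\big)\le2\eta n+\frac{V(\theta)}{2\eta}+(2\theta+6\varepsilon_T)|S|.\tag{8}$$

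**A bound for few adversaries.** Let $\chi(\xi)=(|\xi|-\eta/4)_+^2/\eta$. The inequality $y\le\eta/4+y^2/\eta$ gives $|\xi|\le\eta/2+\chi(\xi)$. We claim that, for $w\in\{0\}\cup[1,\infty)$,

$$w\xi-\eta w(w-1)\le\xi+\tfrac\eta2(1-w)+\chi(\xi).$$

For $w=0$, this follows from the bound on $|\xi|$. For $w=1+u$ with $u\ge0$, the left side equals $\xi-\frac\eta2u+u(\xi-\frac\eta2)-\eta u^2$. The last two terms sum to at most $(\xi-\frac\eta2)_+^2/(4\eta)\le\chi(\xi)$, which proves the claim.

Removing the $f$ adversarial indices from the sum that defines $U$, every model $h'$ satisfies

$$\Big|\sum_{i\in\mathcal C}\xi_i(h')\Big|\le U+\frac{\eta f}2+\frac{V(\eta/4)}\eta.$$

Finally, $\frac\eta2\langle1-w_i\rangle\le4\varepsilon_T$. Substituting these bounds in (7) with $S=\mathcal C$ gives

$$k\operatorname{Reg}\le2\eta f+2U+\frac{3V(\eta/4)}\eta+10\varepsilon_Tk.\tag{9}$$

We now set $x=\log(2/\delta)$. The events in Lemma 2 and (5) involve only the original datasets, so $\mathcal C$ may depend on the data.

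**Theorem 4, and Theorem 1(a) for $f>k$.** Let $D'=D+x$, and choose

$$\eta=\min\Big\{4,\ \sqrt{\frac{D'}{nm}}+\frac k{n\sqrt m}\Big\},\qquad\theta^2=\frac{8\big(p+2\log(n/k)\big)}m.$$

If $\eta=4$, then $D'n/(k^2m)\ge9$ and the claim is trivial. Otherwise, (5) gives $V(\theta)\le\frac8m(D'+10k^2/n)$. Both $\eta n$ and $V(\theta)/\eta$ are then $\lesssim\sqrt{nD'/m}+k/\sqrt m$.

Dividing (8) with $S=\mathcal C$ by $k$ proves Theorem 4. With $D=C_0d$ and $p=0$, it also proves Theorem 1(a) for $f>k$, because then $\log(2n/k)\le2\omega^2$.

**Theorem 1(a) for $f\le k$.** If $f=0$, take $\eta=4$ and use $V(1)=0$ in (9). Otherwise, take

$$\eta=4\min\Big\{1,\ \sqrt{\frac{d_\delta}{fm}}+\sqrt{\frac{8\log(n/f)}m}\Big\}.$$

If $\eta=4$, then $V(\eta/4)=0$. If not, Lemma 2 gives $V(\eta/4)\lesssim(d_\delta+f)/m$. Since $\log(n/f)\ge\log2$, in both cases

$$\eta f+\frac{V(\eta/4)}\eta\lesssim\sqrt{\frac{fd_\delta}m}+f\sqrt{\frac{\log(n/f)}m}.$$

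Together with $U\lesssim\sqrt{nd_\delta/m}$, inequality (9) proves the claim.

**The bound in expectation.** Integrating Lemma 2 over $x$ gives $\mathbb EU\lesssim\sqrt{nd/m}$ and $\mathbb EV(\theta)\lesssim(d+ne^{-m\theta^2/8})/m$. Take expectations in (8) and (9), with the parameters chosen as above for $\delta=1/2$.

**Theorem 1(b).** If $\eta=4$, then $\sqrt{d_\delta n/m}\ge4n$ and the claim is trivial. Otherwise, take $\theta=\sqrt{8\log n/m}$, so that $V(\theta)\lesssim d_\delta/m$ and $2\theta\le6\sqrt{\log n/m}$. Apply (8) to the set $S$ of correct clients whose summand in (b) is positive. ∎

### C.5 Proof of Theorem 2

Fix $r\le d$ shattered points, and write labels as $\pm1$. For $\sigma\in\{\pm1\}^r$ and $\rho\in(0,1/6]$, the distribution $\mathcal D_\sigma$ picks a point $x$ uniformly and gives it label $\sigma_x$ with probability $(1+\rho)/2$.

Let $\operatorname{dist}$ denote normalized Hamming distance on these points. The excess risk of any classifier is $E_\sigma(h)=\rho\operatorname{dist}(h,\sigma)$. Therefore

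$$E_\sigma(h)+E_{\sigma'}(h)\ge\rho\operatorname{dist}(\sigma,\sigma').\tag{10}$$

If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between their laws on $N$ samples is $\frac Nr\rho\log\frac{1+\rho}{1-\rho}\le4N\rho^2/r$. Define

$$\rho(r,N)=\tfrac16\min\{1,\sqrt{r/N}\}.$$

For $\rho=\rho(r,N)$, Pinsker's inequality bounds the total variation distance by $1/4$. So for uniform $\sigma$, any randomized learner $\hat h$ with $N$ samples errs on each coordinate with probability at least $3/8$. That is,

$$\mathbb E\,E_\sigma(\hat h)\ge\tfrac38\rho(r,N).\tag{11}$$

**Step 1: the term $\sqrt{dn/(k^2m)}$.** Take $r=d$. If $n<2k$, give the adversaries fixed datasets and apply (11) with $N=km$.

Otherwise, take $q$ and $v$ as in (2), and let $\rho=\rho(d,2vm)$. Consider a sample from $\mathcal D_\sigma$ whose size is Poisson with mean $2vm$. Its pairs of label counts are independent across points. At a point with $\sigma_x=s$, the pair has a law $P_s$, consisting of two independent Poisson variables with means $\frac{vm}d(1\pm s\rho)$.

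We have $\operatorname{KL}(P_+\|P_-)\le8vm\rho^2/d\le1/9$, so their total variation distance is at most $1/4$. Let $M$ be $\min\{P_+,P_-\}$ normalized to a probability measure. Then $M\le2P_\pm$, so

$$K_{s,s'}=\begin{cases}M&\text{if }s\ne s',\\ 2P_s-M&\text{if }s=s'\end{cases}$$

is a probability measure. It is symmetric in $(s,s')$, and it satisfies

$$\tfrac12(K_{s,+}+K_{s,-})=P_s.\tag{12}$$

Draw independent uniform parameters $\sigma^0,\dots,\sigma^q$. Independently for each pair $\{a,b\}$ and each point $x$, draw label counts from $K_{\sigma^a_x,\sigma^b_x}$. List the examples of each pair in uniformly random order.

Condition on $\sigma^a$ alone. The other parameters are independent and uniform. By (12), the $q$ lists involving $a$ are therefore independent, and each is an i.i.d. sequence from $\mathcal D_{\sigma^a}$ with an independent Poisson length of mean $2vm$.

If the list of $\{a,b\}$ has at least $vm$ examples, split its first $vm$ examples into $v$ datasets shared by the two worlds. Otherwise, give each of the two worlds $v$ fresh datasets of its own. Complete each world with $k-qv$ fresh datasets. Given its parameter, every world now has exactly $k$ i.i.d. datasets, and there are at most $(q+1)k\le n$ datasets in total.

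By Cantelli's inequality, a list is too short with probability at most $\frac{2vm}{2vm+(vm+1)^2}\le\frac13$. Hence

$$\mathbb E\big[\mathbf 1\{a\text{ and }b\text{ share datasets}\}\operatorname{dist}(\sigma^a,\sigma^b)\big]\ge\tfrac12-\tfrac13=\tfrac16.$$

By (10) and the device of Appendix C.1, the worst-case expected regret is at least

$$\frac1{(q+1)k}\binom{q+1}2\frac{v\rho}6\ge\frac\rho{24}.$$

Since $v\le\max\{1,3k^2/n\}$, this is $\gtrsim\min\{1,\sqrt{d/m},\sqrt{dn/(k^2m)}\}$.

**Step 2: the term $\sqrt{\log(n/k)/m}$, for $n\ge8k$.** Take $r=\min\{d,\lfloor\log_2(n/(4k))\rfloor\}$ and $\rho=\rho(r,m)$. Each client $j$ draws an independent uniform $\sigma^j$ and a dataset from $\mathcal D_{\sigma^j}$, and runs the protocol faithfully.

Let $i$ be a uniformly random client. The other datasets are independent of $\sigma^i$, so by (11) its expected excess risk is at least $3\rho/8$.

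Let $\mathcal A$ be the event that at least $k$ clients have parameter $\sigma^i$. Fewer than $2^rk\le n/4$ clients belong to smaller groups, so $\mathbb P(\mathcal A)\ge3/4$. On $\mathcal A$, let $\mathcal C$ be a uniformly random $k$-subset of the group of $i$. Given the parameters and $\mathcal C$, this is a valid instance. Since $i$ is uniform within its group,

$$\mathbb E[\operatorname{Reg}\cdot\mathbf 1_{\mathcal A}]=\mathbb E[E_{\sigma^i}(Q_i)\,\mathbf 1_{\mathcal A}]\ge\frac{3\rho}8-\frac\rho4=\frac\rho8.$$

This is $\gtrsim\min\{1,\sqrt{d/m},\sqrt{\log(2n/k)/m}\}$.

**Step 3: the term $\min\{1,f/k\}/\sqrt m$, for $f\ge1$.** Let $\beta=\min\{1,f/k\}$, $r=1$ and $\rho=\beta/(6\sqrt m)$. The laws of a dataset under $\mathcal D_+$ and $\mathcal D_-$ are within total variation distance $\beta/4$.

Draw $k$ independent, maximally coupled pairs of datasets, with one member of each pair for each of two worlds. By Markov's inequality, with probability at least $1/2$, at most $\beta k/2$ pairs differ. In that case the two worlds fit among the $n$ clients and share at least $k/2$ datasets, and we use one execution for both. Otherwise, we use separate executions.

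By (10), the two expected regrets sum to at least $\rho/4$. One of them is therefore at least $\beta/(48\sqrt m)$.

If $n<8k$, then $\omega_-\lesssim\beta$ and Step 3 covers $\omega_-$. Otherwise, Step 2 covers it. The largest of the three bounds gives the theorem. ∎

### C.6 Proof of Theorem 3

We may assume $n=2k-1$, since further adversaries can stay silent. Use the distributions of Appendix C.5, with $r=d$ and $\rho=\rho(d,m)$. For a $k$-set $A\subseteq[n]$ and $i\in A$, define $A^i=([n]\setminus A)\cup\{i\}$. This is again a $k$-set, and $(A^i)^i=A$.

**The network.** Start with a root clique whose nodes carry the identities in $A$. At its node $i$, attach a new clique with identities $A^i$, sharing only that node. Repeat this at every new node. In the resulting tree of cliques, each node lies in two cliques and has exactly one neighbor of every other identity. Every node can therefore run the protocol, with its own random coins.

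**The data.** Give the root clique a uniform parameter $\sigma$, and give its nodes independent datasets from $\mathcal D_\sigma$. When a clique is attached at a node, draw its parameter $\sigma'$ from the posterior given that node's dataset alone, under the uniform prior. Give its other nodes independent datasets from $\mathcal D_{\sigma'}$.

The two parameters at a node are exchangeable given its dataset. So, viewed from the clique attached at $i$, the network has the law of a network rooted at $A^i$.

**The attack.** Let $\mathcal C=A$. The adversary knows the root's datasets, so it can simulate the finite part of the network that can influence the root during the protocol. An adversarial client $j$ sends to a correct client $i$ the messages of the copy of $j$ adjacent to $i$. The correct clients then behave exactly as the root's nodes do.

Let $e(A,i)$ be the expected excess risk of client $i$ under this attack. A node produces a single output for both of its cliques, so (10) gives

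$$e(A,i)+e(A^i,i)\ge\rho\,\mathbb E\operatorname{dist}(\sigma,\sigma')\ge\tfrac38\rho.$$

The last inequality is (11), because $\sigma'$ is a randomized function of $m$ samples from $\mathcal D_\sigma$.

The map $(A,i)\mapsto(A^i,i)$ is an involution. Averaging over all pairs shows that some $A$ satisfies

$$\frac1k\sum_{i\in A}e(A,i)\ge\frac3{16}\rho=\frac1{32}\min\{1,\sqrt{d/m}\}.$$

Fixing the worst value of $\sigma$ proves the theorem.

For the remark after the theorem, keep only the two cliques that meet at a designated client $i$. They form two overlapping worlds on $2k-1$ clients. Even with a server, client $i$ has expected excess risk at least $3\rho/16$ in one of them. ∎

### C.7 Complexities of the Frameworks in Section 3.4

Fix a unit vector $a$ supported on $s$ clients.

**Clustering.** There are at most $K^s$ assignments of these clients to clusters. For each assignment, cover the model of each cluster at scale $\epsilon$ under $P$ conditioned on that cluster. The log-covering number is $\lesssim s\log K+Kd\log(2/\epsilon)$, and Lemma 3 applies.

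**Shared layers.** Cover the shared ball and the $s$ personal balls at radius $\epsilon/(2\Lambda)$. This gives a uniform $\epsilon$-cover of size at most $(1+4\Lambda/\epsilon)^{d_0+sd_1}$, and Lemma 3 applies.

**Regularization.** Let $W_i$ be the average of the inputs of client $i$, each multiplied by an independent random sign. The $W_i$ are independent and centered, with $\mathbb E\|W_i\|^2\le1/m$. By symmetrization and contraction, the expectation in Definition 1 is at most a constant times

$$B_0\,\mathbb E\Big\|\sum_ia_iW_i\Big\|+B_1\sum_i|a_i|\,\mathbb E\|W_i\|\le\frac{B_0+B_1\sqrt s}{\sqrt m}.\qquad∎$$
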